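# Tight Average-Cost Guarantees for the Myopic Base-Stock Policy and the Value of Demand State Information

Claude

*Autonomous unpublished manuscript*

We study a periodic-review inventory system with full backlogging, a deterministic lead time $l$, no ordering costs, and the long-run average cost criterion. Demand may be non-stationary and arbitrarily correlated. If demand never exceeds $K$ and its conditional mean never falls below $a>0$, we prove that the myopic base-stock policy costs at most $K/a$ times the optimum, for every lead time and for convex holding and shortage costs. This factor is best possible, even for hidden Markov demand. Over a finite horizon, no factor independent of the lead time exists. For possibly unbounded demand with conditional means in $[a,\mu]$, and with linear holding and shortage costs $h$ and $b$, the worst-case ratio has exact order $(\mu/a)(b+h)^2/(bh)$.

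We then consider demand modulated by an ergodic $N$-state chain that stays in its current state with probability at least $1/2$, with $l\ge1$ and linear costs. For fixed $b/h$ and $\mu/a$, hiding the state raises the optimal cost by a factor $O(\sqrt{\min\{N,l\}})$. This order is attained with demands in $\{1,2\}$. For reversible chains the factor is bounded independently of $N$ and $l$. The myopic policy achieves both upper bounds.

*Key words:* inventory control; myopic policy; worst-case analysis; hidden Markov demand; value of information

## 1. Introduction

A firm that revises its demand forecast every period can rarely compute its optimal replenishment policy. A common substitute is the *myopic* policy, which orders up to the newsvendor quantity for the current forecast of lead-time demand. This rule ignores the risk that the forecast will fall after the order is placed. It usually performs well in experiments, yet its worst-case cost ratio is infinite (Levi et al. 2007).

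Avcı et al. (2020) report a finding that sharpens this contrast. For demand driven by a hidden Markov chain, Treharne and Sox (2002) had found myopic optimality gaps as large as 44.84% over a finite horizon. On the same instances, Avcı et al. find gaps of at most 3.61% under the average cost criterion. They also compute how much a manager would save by observing the demand state. Their experiments raise two questions. Does the average cost criterion give the myopic policy a guarantee that it lacks over a finite horizon? And how large can the value of the hidden state be?

We answer the first question for general exogenous demand processes. If demand is at most $K$ and its conditional mean is at least $a>0$, the worst-case average-cost ratio of the myopic policy is exactly $K/a$ (Theorem 1 and Proposition 1). The bound involves neither the lead time, the cost function, the number of states, nor a mixing rate. Under the same conditions the finite-horizon ratio is unbounded, already with two states. For linear costs, upper and lower bounds on the conditional mean alone give a guarantee, which we determine up to an absolute constant (Theorem 2).

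Independence of the lead time is the central point. One forecast revision can strand an amount of stock proportional to $l$, for a time proportional to $l$. But if the demand over one lead time was that uncertain, so was the demand over the overlapping lead times that came just before it. Every policy paid for that earlier uncertainty, and our proof charges the stranded stock to those payments. Only the first decisions have no predecessors to charge, and their cost vanishes from the long-run average.

These guarantees reduce the second question to a forecasting problem. Suppose that $l\ge1$ and that the ergodic chain stays in each of its $N$ states with probability at least $1/2$. We show that the total demand of the last $l+1$ periods predicts lead-time demand within a factor $O(\sqrt{\min\{N,l\}})$ of a forecaster who knows both the model and the current state (Lemma 4). For reversible chains the factor is at most 9. With linear costs and positive mean demands, this bounds the value of perfect state information (Theorem 3). The square-root order is tight (Proposition 2).

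Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes the myopic policy. Section 5 studies state information, and Section 6 concludes.

## 2. Related Literature

Veinott (1965) shows that the myopic policy is optimal when its order-up-to levels can always be attained. Lovejoy (1990, 1992) bounds its loss for several dependent demand models with immediate delivery. Iida and Zipkin (2006) and Lu et al. (2006) treat evolving forecasts, and the latter derive cost error bounds that can be evaluated for a given instance. Malladi et al. (2018) give an attainability condition and cost bounds for partially observed modulation with zero lead time. The lower bound that we use, in which stock can be returned for free, is standard in this literature. To our knowledge, these papers do not determine a worst-case cost ratio that is uniform in the lead time and the dependence structure.

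Levi et al. (2007) show that the myopic policy can be arbitrarily bad when demand may vanish for long periods. They introduce the dual-balancing policy, which is within a factor of two of optimal for general correlated demand. Truong (2014) obtains the same factor with a look-ahead policy. Our guarantee concerns the unmodified myopic policy, holds against the free-return lower bound, and is smaller than two when $K<2a$.

The value of demand information has been computed for specific linear time series (Lee et al. 2000, Gaur et al. 2005). Sharan et al. (2018) show that short windows of observations suffice to predict the next output of a hidden Markov model, up to an additive error. We need a multiplicative comparison, over an entire lead time, with a forecaster who sees the state.

Our proofs borrow several ideas. Lemmas 1 and 2 use the first-passage argument behind Doob's maximal inequality. Lemma 2 counts cost level by level, as in the unit decomposition of Muharremoglu and Tsitsiklis (2008). Lemma 3 uses the square-function inequality of Burkholder (1973). The reversible case of Lemma 4 uses the two-sample comparison familiar from Cover and Hart (1967). The square-root order is related to the fact that a phase-type distribution with $N$ phases has coefficient of variation at least $1/\sqrt N$ (Aldous and Shepp 1987).

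Our contributions are the following:

- We find the exact worst-case average-cost ratio of the myopic policy for bounded demand with conditional means bounded away from zero. We show that the finite-horizon ratio is unbounded on this class.
- For linear costs, we find the exact order of the ratio when only the conditional means are bounded.
- For persistent demand states and positive lead times, we find the worst-case order of the value of state information in $N$ and $l$. We show that reversibility removes the dependence on both.

## 3. Problem Formulation

Demand $w_t$ in period $t\ge1$ is a non-negative, integer-valued random variable with finite mean. The filtration $(\mathcal F_t)$ describes the information available at the start of each period, and $\mathcal F_t$ includes $w_1,\dots,w_{t-1}$. Orders affect neither demand nor information. The order $u_t\ge0$ is an $\mathcal F_t$-measurable integer and arrives at the start of period $t+l$. Unmet demand is backlogged. As in the experiments of Avcı et al. (2020), the initial inventory position is zero and there is no ordering cost. Write
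$$L=l+1,\qquad D_t=w_1+\dots+w_t,\qquad X_t=u_1+\dots+u_t .$$

The decision in period $t$ is charged $G(X_t-D_{t+l})$, where $G:\mathbb Z\to[0,\infty)$ is convex and vanishes exactly at zero. Costs are *linear* if $G(x)=hx^++bx^-$ with $h,b>0$. In that case we put $\theta=h/(b+h)$. The cost of the first $T$ decisions is
$$J_T=\sum_{t=1}^T\mathbb E\,G(X_t-D_{t+l}),$$
and the average cost is $\limsup_T J_T/T$. Their infima over all policies are $J_T^*$ and $\lambda^*$.

For $s\ge t$, let $q_s(t)$ be the smallest integer that minimizes $\mathbb E[G(x-D_{t+l})\mid\mathcal F_s]$. Equivalently,
$$q_s(t)=\min\{x:\ \mathbb E[G(x+1-D_{t+l})-G(x-D_{t+l})\mid\mathcal F_s]\ge0\}.\tag{1}$$
This is the cumulative order that the manager, looking back from period $s$, would have liked to reach in period $t$. Note that $q_s(t)=D_{t+l}$ for $s\ge t+L$.

Let $x_t=q_t(t)$. The myopic policy uses the base-stock level $x_t-D_{t-1}\ge0$, so its cumulative order is $\tilde X_t=\max_{s\le t}x_s$. We denote its costs by $\tilde J_T$ and $\tilde\lambda$. Define
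$$f_t=\mathbb E\,G(x_t-D_{t+l}),\qquad \lambda^0=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tf_t .$$
Every policy pays at least $f_t$ for decision $t$. Hence $\lambda^0\le\lambda^*\le\tilde\lambda$.

The *hidden Markov model* is the following special case. The demand state $d_t$ follows an $N$-state Markov chain with transition matrix $P=\{p_{ij}\}$ and a known initial distribution. Given the states, demands are independent, and the distribution of $w_t$ depends only on $d_t$. Its mean in state $i$ is $\mu_i$. The manager observes only past demands. We write $\lambda_1^*$ for the optimal average cost when she also observes $d_t$ before ordering in period $t$.

## 4. Analytical Results

In this section the upper bounds require no Markov property, stationarity, or ergodicity. We write $\mathbb E[V;A]$ for $\mathbb E[V\mathbf 1_A]$.

### 4.1. Bounded Demand

**Assumption 1.** *There are an integer $K$ and a number $a>0$ such that $w_t\le K$ and $\mathbb E[w_t\mid\mathcal F_t]\ge a$ for all $t$.*

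Our argument follows the forecast of $D_{t+l}$ after decision $t$ has been made. Let
$$Q_t=\max_{t\le s\le t+L}q_s(t).$$
Then $Q_t\ge\max\{x_t,D_{t+l}\}$, and $Q_t$ is $\mathcal F_{t+L}$-measurable.

**Lemma 1.** *Under Assumption 1, for every $t$:*

*(i) $\mathbb E\,G(Q_t-D_{t+l})\le f_t$.*

*(ii) $\mathbb E[G(\tilde X_t-D_{t+l});\ \tilde X_t\le Q_t]\le f_t$.*

*Proof.* (i) Let $V_s=\max_{t\le r\le s}q_r(t)$. In passing from $V_{s-1}$ to $V_s$, we either keep the same value or replace it by a minimizer of the expected cost given $\mathcal F_s$. Hence $\mathbb E\,G(V_s-D_{t+l})$ is non-increasing in $s$. The claim follows because $V_t=x_t$ and $V_{t+L}=Q_t$.

(ii) Let $\sigma$ be the first $s\in\{t,\dots,t+L\}$ with $q_s(t)\ge\tilde X_t$. It exists exactly when $\tilde X_t\le Q_t$. On the event $\{\sigma=s\}\in\mathcal F_s$, we have $x_t\le\tilde X_t\le q_s(t)$. The conditional expected cost is convex, so it is non-increasing up to $q_s(t)$. Therefore
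$$\mathbb E[G(\tilde X_t-D_{t+l});\sigma=s]\le\mathbb E[G(x_t-D_{t+l});\sigma=s].$$
Summing over $s$ and using $G\ge0$ proves (ii). □

We can now prove our main result.

**Theorem 1.** *Under Assumption 1, for every $l\ge0$ and $T\ge1$,*
$$\tilde J_T\le\frac Ka\left(\sum_{t=1}^Tf_t+\sum_{j=1}^lG(jK)\right).$$
*In particular, $\tilde\lambda\le(K/a)\lambda^0\le(K/a)\lambda^*$.*

*Proof.* Put $R=K/a\ge1$. By (1) and convexity, the minimizer is non-decreasing in the demand and shifts with it when an integer constant is added. Since $D_{t+l}\le D_{t-1+l}+K$, we have $q_s(t)\le q_s(t-1)+K$ for $s\ge t\ge2$. Also $q_{t+L}(t-1)=q_{t+L-1}(t-1)$. Hence
$$Q_t\le Q_{t-1}+K.\tag{2}$$

Define
$$Z_t=\max_{s\le t}Q_s,\qquad I_t=Z_t-D_{t+l},\qquad A_t=\{Z_t=Q_t\}.$$
Then $Z_t\ge\tilde X_t$ and $I_t\ge0$, and $A_1$ always occurs. Let $t\ge2$. Outside $A_t$, we have $I_t=I_{t-1}-w_{t+l}$. On $A_t$, inequality (2) gives $I_t-K\le I_{t-1}-w_{t+l}$.

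Let $H(x)=G(x^+)$, and consider the potential
$$\Phi(x)=\sum_{j\ge0}H(x-jK).$$
It is convex and non-decreasing, and $\Phi(x)-\Phi(x-K)=H(x)$. The two cases above therefore give the first inequality in
$$\Phi(I_t)-H(I_t)\mathbf 1_{A_t}\ \le\ \Phi(I_{t-1}-w_{t+l})\ \le\ \Phi(I_{t-1})-\frac{w_{t+l}}K\,H(I_{t-1}).\tag{3}$$
The second inequality is convexity of $\Phi$ on $[I_{t-1}-K,I_{t-1}]$.

The variable $I_{t-1}$ is $\mathcal F_{t+l}$-measurable, so $\mathbb E[w_{t+l}H(I_{t-1})]\ge a\,\mathbb EH(I_{t-1})$. Take expectations in (3) and sum over $t=2,\dots,T+1$. At the upper end, use $\Phi(I_{T+1})\ge H(I_{T+1})$. At the lower end, $I_1\le LK$ gives $\Phi(I_1)\le H(I_1)+\Phi(lK)$. We obtain
$$\frac1R\sum_{t=1}^T\mathbb EH(I_t)\le\Phi(lK)+\sum_{t=1}^T\mathbb E[H(I_t);A_t].$$
Lemma 1(i) gives $\mathbb E[H(I_t);A_t]\le f_t$. Multiplying by $R$ and subtracting the terms on $A_t$, we find
$$\sum_{t=1}^T\mathbb E[H(I_t);A_t^c]\le R\,\Phi(lK)+(R-1)\sum_{t=1}^Tf_t.\tag{4}$$

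If $\tilde X_t>Q_t$, then $A_t$ fails and $0<\tilde X_t-D_{t+l}\le I_t$. Together with Lemma 1(ii), this gives
$$\mathbb E\,G(\tilde X_t-D_{t+l})\le f_t+\mathbb E[H(I_t);A_t^c].$$
Sum over $t$, apply (4), and note that $\Phi(lK)=\sum_{j=1}^lG(jK)$. □

The next result shows that the factor is sharp and that the additive term cannot be dropped.

**Proposition 1.** *Fix integers $1\le a<K$ and linear costs. Consider hidden Markov models with ergodic chains and demands in $\{a,K\}$.*

*(i) The supremum of $\tilde\lambda/\lambda^*$ over these models and all lead times is $K/a$.*

*(ii) If $b>h$, the supremum of $\tilde J_T/J_T^*$ over these models, lead times, and horizons is infinite. This holds even for symmetric two-state chains started in steady state.*

*Proof.* (i) Fix $p\in(\theta,1)$ and let $n=LK+2L$. Time is divided into independent cycles. With probability $p$, a cycle is *high*: it lasts $n$ periods, with demand $K$ in the first $L$ periods and $a$ afterwards. Otherwise it is *low*: it lasts $n+1$ periods, all with demand $a$. The state is the type of the cycle and the position within it. This chain is ergodic because $n$ and $n+1$ are coprime. We start at the beginning of a low cycle.

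The first demand of a cycle reveals its type, and hence the start $\tau$ of the next cycle. In period $\tau-L+j$, where $1\le j\le L$, lead-time demand is $La+j(K-a)$ with probability $p$ and $La$ otherwise. In all other periods it is known.

Consider the policy that sets $X_t$ to the smallest value of $D_{t+l}$ consistent with $\mathcal F_t$. This value is non-decreasing in $t$, so the policy is feasible. Its expected cost per cycle is $bp(K-a)L(L+1)/2$.

Since $p>\theta$, the myopic level in period $\tau-L+j$ is $La+j(K-a)$. If the cycle is low, this decision leaves at least $j(K-a)$ units on hand. The decision in period $\tau+i$ then leaves at least $(L(K-a)-ia)^+$ units. Our choice of $n$ keeps these periods separate from those of the next cycle. The expected myopic cost per cycle is thus at least
$$h(1-p)\left[(K-a)\frac{L(L+1)}2+\sum_{i\ge1}\big(L(K-a)-ia\big)^+\right].$$
As $L\to\infty$, the ratio of the two expressions tends to $\frac{h(1-p)}{bp}\cdot\frac Ka$. Letting $p\downarrow\theta$ gives $K/a$. Theorem 1 gives the matching upper bound.

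(ii) Let demand be $a$ in one state and $K$ in the other. Let the state switch with probability $\beta$, and take $T=L$. Since $\theta<1/2$, we have $x_1=LK$ for small $\beta$. If the first $2L$ demands all equal $a$, the myopic policy pays at least $h\sum_{i=0}^{l}(L(K-a)-ia)^+$, which is of order $L^2$. The probability of this event tends to $1/2$ as $\beta\to0$.

The policy with $X_1=La$ and $X_t=(t+l)w_1$ for $t\ge2$ is feasible. Its cost tends to $bL(K-a)/2$ as $\beta\to0$. Let $\beta\to0$ and then $L\to\infty$. □

Theorem 1 and Proposition 1(ii) show that the difference between the two criteria, observed numerically by Avcı et al. (2020), is unbounded in the worst case.

### 4.2. Unbounded Demand

Costs are linear in the rest of the paper. We now replace the bound on demand by a bound on its conditional mean.

**Assumption 2.** *There are constants $0<a\le\mu$ such that $a\le\mathbb E[w_t\mid\mathcal F_t]\le\mu$ for all $t$.*

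Every hidden Markov model with positive means satisfies this assumption, with $a=\min_i\mu_i$ and $\mu=\max_i\mu_i$.

For real $y$, let $m_s^t(y)=\mathbb P\{D_{t+l}\ge y\mid\mathcal F_s\}$. The newsvendor solution satisfies $m_t^t(x_t)>\theta$ and
$$f_t=\mathbb E\int\min\{b\,m_t^t(y),\ h(1-m_t^t(y))\}\,dy.\tag{5}$$
We define two sets of levels at which the forecast was misleading at some point during the lead time:
$$B_t^+=\Big\{y>D_{t+l}:\max_{t\le s\le t+l}m_s^t(y)\ge\theta/2\Big\},\qquad B_t^-=\Big\{y\le D_{t+l}:\min_{t\le s\le t+l}m_s^t(y)\le\theta/2\Big\}.$$
Let $|B|$ denote the Lebesgue measure of $B$.

**Lemma 2.** *We have $h\,\mathbb E|B_t^+|\le(2+h/b)f_t$ and $b\,\mathbb E|B_t^-|\le f_t$.*

*Proof.* Fix $y$ and write $m_s=m_s^t(y)$. At the first $s$ with $m_s\ge\theta/2$, we have $1-m_s\le(2/\theta-1)m_s$. Conditioning at that time gives
$$\mathbb P\{y\in B_t^+\mid\mathcal F_t\}\le\min\{1-m_t,\ (2/\theta-1)m_t\}.$$
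At the first $s$ with $m_s\le\theta/2$, we have $m_s\le\theta(1-m_s)$. In the same way,
$$\mathbb P\{y\in B_t^-\mid\mathcal F_t\}\le\min\{m_t,\ \theta(1-m_t)\}.$$
Now use $h(2/\theta-1)=2b+h$ and $b\theta\le h$, integrate over $y$, and apply (5). □

**Theorem 2.** *(i) Under Assumption 2 and linear costs, for every lead time,*
$$\tilde\lambda\le\left(1+12\,\frac\mu a\,\frac{(b+h)^2}{bh}\right)\lambda^0 .$$
*(ii) For all $b,h>0$ and $r\ge1$, some instance satisfies Assumption 2 with $\mu/a=r$ and has $\tilde\lambda/\lambda^*\ge r(b+h)^2/(11bh)$.*

*Proof.* (i) Let $\kappa=2\mu/\theta$, which will play the role of $K$. Markov's inequality gives
$$x_s\le D_{s-1}+L\kappa/2.\tag{6}$$
Define
$$Y_t=\max\Big\{D_{t+l},\ \max_{t\le s\le t+l}\big(x_s-\kappa(s-t)\big)\Big\}.$$
For $t\le s\le t+l$, Markov's inequality also gives $\mathbb P\{D_{s+l}-D_{t+l}>\kappa(s-t)\mid\mathcal F_s\}\le\theta/2$. Since $m_s^s(x_s)>\theta$, it follows that $m_s^t(x_s-\kappa(s-t))\ge\theta/2$. Hence
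$$(D_{t+l},Y_t]\subseteq B_t^+.\tag{7}$$
Moreover, $Y_t\le\max\{D_{t+l},Y_{t-1}+\kappa\}$. This follows from the definition for the terms with $s<t+l$, and from (6) for the term $s=t+l$.

Now put $Z_t=\max_{s\le t}Y_s$, $I_t=Z_t-D_{t+l}$, and $A_t=\{Z_t=Y_t\}$. Then $Z_t\ge\tilde X_t$, and (6) gives $0\le I_t\le L\kappa/2$. Let $I_t'=(I_{t-1}-w_{t+l})^+$. We have $I_t=I_t'$ outside $A_t$, and $I_t'\le I_t\le I_t'+\kappa$ on $A_t$.

Take $\Phi(x)=x^2+\kappa x$. By (7),
$$\Phi(I_t)-\Phi(I_t')=(I_t-I_t')(I_t+I_t'+\kappa)\le3\kappa I_t\mathbf 1_{A_t}\le3\kappa|B_t^+|.$$
For all $I,w\ge0$,
$$\Phi(I)-\Phi((I-w)^+)\ge(I+\kappa)\min\{w,I\}\ge Iw-I(w-I-\kappa)^+.$$
Combine these inequalities, sum over $t$, and use that $I_{t-1}$ is $\mathcal F_{t+l}$-measurable. This gives
$$a\sum_{t=1}^T\mathbb EI_t\le\Phi(L\kappa/2)+3\kappa\sum_{t=2}^{T+1}\mathbb E|B_t^+|+\sum_{t=2}^{T+1}\mathbb E\big[I_{t-1}(w_{t+l}-I_{t-1}-\kappa)^+\big].\tag{8}$$

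The last sum comes from large demands, which we charge to the sets $B^-$. Fix $t$, and write $s=t+l$ and $I=I_{t-1}$. Consider an integer $j$ with $0\le j\le I/\kappa$ and a level $y$ with $D_{s-1}+I+\kappa<y\le D_s$. Then $j\le l$, so $t+j\le s\le t+j+l$. By Markov's inequality,
$$m_s^{t+j}(y)\le\frac{(j+1)\mu}{I+\kappa}\le\frac\theta2.$$
Thus $y\in B_{t+j}^-$. There are at least $I/\kappa$ such integers $j$, and the intervals of levels obtained from different $t$ are disjoint. The last sum in (8) is therefore at most $\kappa\sum_{t\le T+L}\mathbb E|B_t^-|$.

Lemma 2 now yields
$$\limsup_{T\to\infty}\frac hT\sum_{t=1}^T\mathbb EI_t\le\frac\kappa a\Big(6+\frac{4h}b\Big)\lambda^0\le12\,\frac\mu a\,\frac{(b+h)^2}{bh}\,\lambda^0 .$$
The myopic holding cost for decision $t$ is at most $hI_t$. Its expected shortage cost is at most $f_t$, because $\tilde X_t\ge x_t$. This proves (i).

(ii) Take $l=0$. Suppose first that $b\ge h$. If $r/\theta<4$, the claimed bound is less than one, so assume $r/\theta\ge4$. Let $k$ be the largest integer strictly below $r/\theta$, and let $p=r/k$. Then $k\ge3r/(4\theta)$ and $\theta<p\le2/3$.

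Let demands be independent, in cycles of $k+1$ periods. The first demand of a cycle is $k$ with probability $p$ and zero otherwise. All other demands equal one. Thus we may take $a=1$ and $\mu=r$. The myopic policy stocks $k$ units in the first period and pays at least $h(1-p)k^2/2$ per cycle. Stocking nothing in the first period and one unit in the others costs $br$ per cycle. The ratio is at least $(3/32)\,r(b+h)^2/(bh)$.

Suppose next that $h>b$, and take $\mu=1$ and $a=1/r$. In state 1 of a hidden two-state chain, demand is one, and the chain stays with probability $p\in(\theta,1)$. In state 2, demand is $n\ge2$ with probability $a/n$ and zero otherwise, and the chain leaves with probability $\beta$. The myopic policy enters each sojourn in state 2 with a unit in stock. As $n\to\infty$ and then $\beta\to0$, its average cost is asymptotically at least $h$. The cost of holding no stock tends to $ba$. Finally, $rh/b>r(b+h)^2/(4bh)$. □

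## 5. The Value of Perfect State Information

We now compare $\lambda^*$ with $\lambda_1^*$ in the hidden Markov model.

**Assumption 3.** *The chain is ergodic, $p_{ii}\ge1/2$ for all $i$, and $l\ge1$.*

Some condition of this kind is needed. If $l=0$, or if the chain can count off a lead time deterministically, the current state may determine lead-time demand. One can then have $\lambda_1^*=0<\lambda^*$.

### 5.1. Forecasting Without the State

In this subsection the process $(d_t,w_t)_{t\in\mathbb Z}$ is stationary. Write $W[s,t)=w_s+\dots+w_{t-1}$, and define
$$\varepsilon=\min_\psi\mathbb E\big|W[0,L)-\psi(d_0)\big|,\qquad\delta=\mathbb E\big|W[0,L)-W[-L,0)\big|.$$
Here $\varepsilon$ is the error of the best forecast based on the state. The quantity $\delta$ is the error of repeating the last $L$ periods' demand.

Given $d_0$, the demands from period 0 onward are independent of earlier states and demands. For $n\le L$, we can forecast $W[0,n)$ with error $\varepsilon$ by $\psi(d_{n-L})-W[n-L,0)$. Some function of $d_0$ alone does at least as well. Let $g_n(i)=\mathbb E[W[0,n)\mid d_0=i]$. Replacing a median by a mean at most doubles the absolute error, so for $n\le L$,
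$$\min_\psi\mathbb E|W[0,n)-\psi(d_0)|\le\varepsilon,\qquad\mathbb E|W[0,n)-g_n(d_0)|\le2\varepsilon.\tag{9}$$

The next lemma says that a function of a chain with few states cannot move far without generating randomness.

**Lemma 3.** *Suppose $p_{ii}\ge1/2$ for all $i$. Let $v$ be a real function of the state and let $n\ge1$. Put $k=\min\{N,n\}$ and $M=\sum_{t=0}^{n-1}\big(v(d_{t+1})-Pv(d_t)\big)$. Then*
$$\mathbb E|v(d_n)-v(d_0)|\le216\sqrt k\,\mathbb E|M|+3\,\mathbb E|v(d_n)-P^nv(d_0)|.$$

*Proof.* Condition on $d_0=i$, and write $\mathbb E_i$ and $\mathbb P_i$. Define
$$\xi_t=v(d_{t+1})-Pv(d_t),\quad\alpha_t=Pv(d_t)-v(d_t),\quad S^2=\sum_{t<n}\xi_t^2,\quad U_t=\sum_{s<t}\alpha_s^2 .$$
Erasing the loops of $d_0,\dots,d_n$ leaves a path from $d_0$ to $d_n$ that uses at most $k$ of the original steps. Step $t$ changes $v$ by $\xi_t+\alpha_t$. By the Cauchy–Schwarz inequality,
$$|v(d_n)-v(i)|\le\sqrt k\,\big(S+U_n^{1/2}\big).\tag{10}$$

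Let $V_t=\sum_{s<t}\alpha_s^2\mathbf 1\{d_{s+1}=d_s\}\le U_t$. Since $\xi_s=-\alpha_s$ when $d_{s+1}=d_s$, we have $V_n\le S^2$. Concavity of $x^{1/4}$ and $p_{ii}\ge1/2$ give
$$\mathbb E_i\big[V_{t+1}^{1/4}-V_t^{1/4}\mid d_0,\dots,d_t\big]\ge\tfrac12\big(U_{t+1}^{1/4}-U_t^{1/4}\big).$$
Summing over $t$ shows that $\mathbb E_iU_n^{1/4}\le2\,\mathbb E_iS^{1/2}$.

For a martingale that starts at zero, with final value $M$ and square function $S$, Theorem 3.1 of Burkholder (1973) states that $z\,\mathbb P_i\{S>z\}\le3\,\mathbb E_i|M|$ for all $z>0$. Integrating this tail bound gives $\mathbb E_iS^{1/2}\le2(3\,\mathbb E_i|M|)^{1/2}$. Hence (10) implies
$$\mathbb E_i|v(d_n)-v(i)|^{1/2}\le6k^{1/4}(3\,\mathbb E_i|M|)^{1/2}.$$
The number $P^nv(i)-v(i)$ is not random, so
$$|P^nv(i)-v(i)|^{1/2}\le\mathbb E_i|v(d_n)-v(i)|^{1/2}+\big(\mathbb E_i|v(d_n)-P^nv(i)|\big)^{1/2}.$$
Squaring gives
$$|P^nv(i)-v(i)|\le216\sqrt k\,\mathbb E_i|M|+2\,\mathbb E_i|v(d_n)-P^nv(i)|.$$
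Add $\mathbb E_i|v(d_n)-P^nv(i)|$ and average over $i$. □

**Lemma 4.** *Under Assumption 3, $\delta\le C\sqrt{\min\{N,l\}}\,\varepsilon$ for an absolute constant $C$. If the chain is also reversible, then $\delta\le9\varepsilon$.*

*Proof.* For $0\le t\le u\le L$, let
$$F(t,u)=\mathbb E\Big[\sum_{s=0}^{u-1}\mu_{d_s}\,\Big|\,d_0,\dots,d_t\Big]=\sum_{s=0}^{t-1}\mu_{d_s}+g_{u-t}(d_t).$$
For $t\le t'\le u$, the difference $F(t',u)-F(t,u)$ is a conditional expectation of $W[t,u)-g_{u-t}(d_t)$. By (9),
$$\mathbb E|F(t',u)-F(t,u)|\le2\varepsilon.\tag{11}$$

We apply Lemma 3 to $v_j=g_1+\dots+g_j$, where $n,j\ge1$ and $n+j\le L$. Its martingale is
$$M=\sum_{t=0}^{n-1}\sum_{i=1}^j\big[F(t+1,t+1+i)-F(t,t+1+i)\big].$$
Group the terms by $u=t+1+i$. There are at most $L$ groups, and each one telescopes. Thus $\mathbb E|M|\le2L\varepsilon$ by (11). Also,
$$g_i(d_n)-P^ng_i(d_0)=[F(n,n+i)-F(0,n+i)]-[F(n,n)-F(0,n)],$$
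so $\mathbb E|v_j(d_n)-P^nv_j(d_0)|\le4L\varepsilon$. With $\eta=444\sqrt{\min\{N,l\}}\,\varepsilon$, Lemma 3 gives
$$\mathbb E|v_j(d_n)-v_j(d_0)|\le L\eta.\tag{12}$$

Since $P^ng_i=g_{n+i}-g_n$, we have
$$P^nv_j-v_j=v_{n+j}-v_n-v_j-jg_n.$$
Interchange $n$ and $j$, and subtract the two identities. By (12) and Jensen's inequality,
$$\mathbb E|jg_n(d_0)-ng_j(d_0)|\le2L\eta.\tag{13}$$

Let $m=\lfloor L/2\rfloor\ge1$ and $\rho=2v_m/(m(m+1))$, and take $n\in\{m,L-m\}$. Summing (13) over $j=1,\dots,m$ gives
$$\mathbb E|g_n(d_0)-n\rho(d_0)|\le\frac{4L\eta}{m+1}\le8\eta.$$
Since $L^2\le\frac92m(m+1)$, inequality (12) gives $\mathbb E|\rho(d_n)-\rho(d_0)|\le9\eta/L$. Using both values of $n$, we get $\mathbb E|\rho(d_L)-\rho(d_0)|\le18\eta/L$. Together with (9), these bounds imply
$$\mathbb E\big|W[L,L+n)-W[0,n)\big|\le2(2\varepsilon+8\eta)+18n\eta/L.$$
Split a window of length $L$ into parts of lengths $m$ and $L-m$. Stationarity yields $\delta\le8\varepsilon+50\eta$, which proves the first claim.

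Now let the chain be reversible, and let $1\le j\le l$. Given $d_0$, the demand $w_0$ is independent of $W[1,j+1)$. By (9), there is therefore a function $\psi_j$ with $\mathbb E|W[1,j+1)-\psi_j(d_0)|\le\varepsilon$. By reversibility, $W[-j,0)$ has the same conditional distribution given $d_0$ as $W[1,j+1)$. Hence
$$\mathbb E\big|W[1,j+1)-W[-j,0)\big|\le2\varepsilon.\tag{14}$$
This also holds trivially for $j=0$. Comparing $j$ with $j-1$ gives $\mathbb E|w_j-w_{-j}|\le4\varepsilon$.

Since $p_{ii}\ge1/2$,
$$\mathbb E|w_0-\psi_1(d_0)|\le2\,\mathbb E\big[|w_1-\psi_1(d_0)|;\ d_1=d_0\big]\le2\varepsilon,$$
so $\mathbb E|w_1-w_0|\le3\varepsilon$. It follows that $\mathbb E|w_0-w_{-L}|\le7\varepsilon$ for either parity of $L$. Adding (14) with $j=l$ gives $\delta\le9\varepsilon$. □

### 5.2. The Cost of a Hidden State

**Theorem 3.** *Consider a hidden Markov model with linear costs and positive means $\mu_i$ that satisfies Assumption 3. Let $\Gamma$ be the factor in Theorem 2(i), or the factor $K/a$ if Assumption 1 holds. Then*
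$$\lambda_1^*\le\lambda^*\le\tilde\lambda\le\gamma\,\Gamma\,\frac{b+h}{2\min\{b,h\}}\,\lambda_1^*,$$
*where $\gamma=C\sqrt{\min\{N,l\}}$ for an absolute constant $C$. If the chain is reversible, we may take $\gamma=9$.*

*Proof.* The first two inequalities are immediate. For $t>L$, the manager knows $W[t-L,t)$, so
$$f_t\le\mathbb E\,G\big(W[t-L,t)-W[t,t+L)\big).$$
By ergodicity, the right side converges to its stationary value. That value is $(b+h)\delta/2$, because the difference has mean zero in steady state. Thus $\tilde\lambda\le\Gamma\lambda^0\le\Gamma(b+h)\delta/2$.

When the state is observed, the conditional distribution of $W[t,t+L)$ depends only on $d_t$. Each decision then costs at least $\min\{b,h\}$ times the smallest absolute forecast error given $d_t$. Ergodicity gives $\lambda_1^*\ge\min\{b,h\}\,\varepsilon$. Lemma 4 completes the proof. □

Reversible chains include all ergodic two-state chains, birth–death chains, and chains with symmetric transition matrices. Without reversibility, the square root cannot be improved.

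**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For all $N\ge9$ and $l\ge4$, some hidden Markov model with at most $N$ states and demands in $\{1,2\}$ satisfies Assumption 3 and*
$$\frac{\lambda^*}{\lambda_1^*}\ge c\,\frac{\min\{b,h\}}{\max\{b,h\}}\sqrt{\min\{N,l\}}.$$

*Proof.* Let $n=\min\{\lfloor(N-1)/2\rfloor,l\}$. Then $n\ge4$ and $n\ge\min\{N,l\}/3$. Arrange states $0,1,\dots,2n$ in a directed cycle, and start in state 0. The chain advances with probability $1/(2L)$ from state 0 and with probability $n/(4L)$ from every other state. Otherwise it stays.

We call states $1,\dots,n$ the *preparation* and states $n+1,\dots,2n$ the *promotion*. Demand is 2 during a promotion and 1 otherwise. The length of each preparation and each promotion has mean $4L$ and variance at most $16L^2/n$. By Chebyshev's inequality, such a length is at most $L$ with probability at most $16/(9n)\le1/2$.

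*Observed state.* From a nonzero state at time 0, let $T_1$ and $T_2$ be the times at which the promotion of the current cycle starts and ends. Put $T_1=0$ if it has already started. This promotion adds $\min\{T_2,L\}-\min\{T_1,L\}$ to lead-time demand. The standard deviations of $T_1$ and $T_2$ are at most $4L/\sqrt n$ and $6L/\sqrt n$. Replacing both times by their means therefore causes an expected error of at most $10L/\sqrt n$.

Any other promotion in the window, including any promotion reached from state 0, requires the next full preparation to last at most $L$ periods. This adds at most $16L/(9n)\le L/\sqrt n$ to the error. Hence $\varepsilon\le11L/\sqrt n$. Theorem 1, applied to the manager who observes the state, gives
$$\lambda_1^*\le2\max\{b,h\}\,\varepsilon\le22\max\{b,h\}\,L/\sqrt n.$$

*Hidden state.* Suppose $w_{t-1}=1$. About the current cycle, the demand history reveals only when it entered state 0 and that its promotion has not begun. The time from entering state 0 to the next promotion is the sum of a geometric variable with parameter $1/(2L)$ and an independent preparation time. Conditioning on the preparation time shows that the hazard rate of this sum is at most $1/(2L)$. A promotion therefore starts in periods $t,\dots,t+l$ with conditional probability at most $1/2$. So $L$ is a conditional median of $W[t,t+L)$, and
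$$f_t\ge\min\{b,h\}\;\mathbb E\big[W[t,t+L)-L;\ w_{t-1}=1\big].$$

In steady state, promotions start at rate $1/(10L)$. For each integer $0\le j\le L/2$, consider the event that a promotion starts in period $t+j$ and that both it and its preparation last more than $L$ periods. These events are disjoint, and each has stationary probability at least $1/(40L)$. On each of them, $w_{t-1}=1$ and $W[t,t+L)-L\ge L/2$. By ergodicity,
$$\lambda^*\ge\lambda^0\ge\min\{b,h\}\,L/160.$$
Dividing by the bound on $\lambda_1^*$ proves the claim. □

## 6. Concluding Remarks

When demand is bounded and its conditional mean stays away from zero, the worst-case average-cost ratio of the myopic policy equals peak demand divided by the lowest conditional mean. Long lead times and slowly changing states cannot push the ratio beyond this value, although they make it unbounded over a finite horizon. Under the conditions of Theorem 3, with cost and demand ratios fixed, a large value of state information requires many states, a long lead time, and an irreversible chain. A promotion that is prepared in stages, out of the manager's sight, has these features.

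These are worst-case results, and they do not certify the gaps of a few percent seen in experiments. On the binomial instances of Avcı et al. (2020), Theorem 1 with $a=\min_i\mu_i$ gives factors between 2.5 and 10. We have not optimized the constants in Section 5, where the proof gives $C\le23{,}000$.

Two questions remain open. The first is whether, for Markov-modulated Poisson demand, the myopic ratio is at most the largest demand rate divided by the smallest. The second is whether the argument of Theorem 1 extends to serial systems or to fixed ordering costs.
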